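\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Flin}{\mathcal{F}^{\mathrm{lin}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Local minima that learn nothing]{Local minima that learn nothing, at every width, for shallow ReLU networks with well-conditioned targets}
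\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the squared loss for fitting a two-layer ReLU network to a target network on Gaussian inputs. The families of spurious minima known for the identity target are mild: they recover the target neurons up to sign, their loss is bounded, and the most symmetric ones are destroyed by adding a few neurons. We prove that none of this extends to well-conditioned targets. We construct square targets of bounded condition number for which, at every width, the loss has a local minimum at which every student neuron is almost orthogonal to every target neuron. The loss there is essentially no better than that of a quadratic polynomial. These minima survive arbitrary splitting of neurons, a linear skip connection, and all perturbations of the target of a fixed size in operator norm. The construction is explicit and starts from a union of four orthonormal bases. We also prove that no such minima exist, at any width, for a union of one or two orthonormal bases.
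\end{abstract}

\maketitle

\section{Introduction}

Two explanations are commonly offered for the success of gradient methods on the non-convex losses of neural networks. One is that spurious local minima are nearly as good as global minima. The other is that they disappear when the network is made wider. Both can be tested in the two-layer ReLU student-teacher model with Gaussian inputs, where the loss is explicit and the features to be learned are known.

For the identity target, the evidence favours both. Safran \& Shamir~\cite{SS} proved that spurious minima exist, and observed that they become rare once one or two neurons are added. Arjevani \& Field~\cite{AF} used symmetry to expand three families of them as power series in $1/\sqrt{k}$, where $k$ is the number of neurons. In each family the student neurons converge to the target neurons up to sign, and the loss either decays like $k^{-1}$ or tends to $\frac12-\frac1\pi$. A network that had learned no target neuron would have loss of order $k$.

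This leaves open whether the picture describes ReLU networks or only the identity matrix. Suppose that the target is well conditioned and the student is as wide as we please. Must a local minimum learn something about the target neurons? We show that it need not.
\begin{itemize}
\item[---] We give explicit non-degenerate local minima at which all student-teacher correlations tend to zero and no more of the target is explained than by a function of $\|x\|$.
\item[---] Past an explicit width, these minima cannot be improved by adding any number of neurons near the existing ones. They therefore persist at all larger widths.
\item[---] Such minima exist for every target in an operator norm ball whose radius does not depend on the dimension. The ball can be taken to consist of square matrices of bounded condition number.
\item[---] For the identity target, and for any union of two orthonormal bases, minima with the first two properties do not exist at any width.
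\end{itemize}

\subsection{The student-teacher model}
Let $M(n,d)$ be the space of real $n\times d$ matrices and let $\sigma(t)=\max(t,0)$. A matrix $W\in M(n,d)$ with rows $w_i$ defines the network $f_W(x)=\sum_i\sigma(w_i\cdot x)$ of \emph{width} $n$. Fix a target $V\in M(k,d)$ with non-zero rows $v_j$. With $x\sim\mathcal N(0,I_d)$, set
\begin{align*}
\cF(W)&=\tfrac12\,\EE\big(f_W(x)-f_V(x)\big)^2,\\
\Flin(W)&=\min_{\ell\in\real^d}\tfrac12\,\EE\big(f_W(x)+\ell\cdot x-f_V(x)\big)^2 .
\end{align*}
The first is the objective function of \cite{SS,AF}. The second allows a linear skip connection. Both have minimum value zero if $n\ge k$. Our baseline is
\[
\cQ(V)=\min\big\{\tfrac12\,\EE(p-f_V)^2 : p\text{ is a polynomial of degree}\le 2\big\}.
\]
For the identity target, $\cQ(I_k)=\frac{\pi-3}{8\pi}k$.

\begin{Def}
Let $W$ have non-zero rows.
\begin{enumerate}
\item $W$ is \emph{$\tau$-blind} if $|w_i\cdot v_j|\le\tau\|w_i\|\|v_j\|$ for all $i,j$.
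\item $W$ is a \emph{trap} for $\cF$ if there is $\theta>0$ with the following property. If $W'$ is a matrix of any width, and each of its rows makes an angle at most $\theta$ with some row of $W$, then $\cF(W')\ge\cF(W)$. Traps for $\Flin$ are defined in the same way.
\end{enumerate}
\end{Def}

A trap is a local minimum. Splitting a row $w$ into $cw$ and $(1-c)w$, $0<c<1$, leaves $f_W$ unchanged, so a trap gives traps of every larger width. By homogeneity of $\sigma$, local minima remain local minima if the output weights are also variables.

\subsection{Earlier work}
For orthonormal targets, Safran, Yehudai \& Shamir~\cite{SYS} show that splitting a neuron turns a spurious minimum into a saddle, under a condition on the norms of the neurons which they verify numerically. Arjevani \& Field~\cite{AF22} prove that one or two added neurons annihilate several symmetric families. Huang, Loureiro \& Sarao Mannelli~\cite{HLS} study further families through a block ansatz and simulations.

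The closest result to ours is due to Zimmermann, Grillo, Balakin \& Loho~\cite{ZGBL}. They give a target with three neurons in $\real^2$ for which $\cF$ has a spurious minimum at every width. They also prove that a skip connection removes all spurious minima when the target has rank two and $n\ge k$. Our results show that this last statement fails in high dimensions. They also show that persistent minima can have trivial loss and be uncorrelated with every target neuron.

Targets with full row rank and bounded condition number can be recovered in polynomial time, either by tensor methods~\cite{Zhong} or by descent on a specially designed objective~\cite{GLM}. The obstruction we describe therefore belongs to the squared loss and not to the learning problem.

\subsection{Outline of paper and main results}
Section~\ref{sec:prelim} gives a formula for the objective and a criterion for traps. Sections~\ref{sec:bases} and~\ref{sec:crit} prove the following.

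\begin{mainthm}\label{thm:A}
Let $s$ be a sufficiently large power of $4$, $d=s^2$ and $k=4d$. There is a target $V\in M(k,d)$, whose rows form four mutually unbiased orthonormal bases, such that the following hold for both $\cF$ and $\Flin$.
\begin{enumerate}
\item For every even $N$ with $2\le N\le16s$ there is a non-degenerate local minimum of width $Nd$.
\item The minimum with $N=16s$ is a trap. Hence there are traps of every width $n\ge16d^{3/2}$.
\item All these minima are $d^{-1/4}$-blind and have loss at least $(1-O(d^{-1/2}))\cQ(V)$.
\end{enumerate}
\end{mainthm}

For this target the best quadratic approximation to $f_V$ is a function of $\|x\|$ alone. In Section~\ref{sec:pert} we use the symmetry of a direct sum of such targets to obtain a perturbation theory that is uniform in the dimension. This gives our main result.

\begin{mainthm}\label{thm:B}
For every $\tau>0$ there are $\eps,C>0$ and, for infinitely many $k$, matrices $V_1,V_2\in M(k,k)$ with unit rows and condition number at most $C$, such that the following hold for both $\cF$ and $\Flin$.
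\begin{enumerate}
\item For every target $V$ with $\|V-V_1\|_{\rm op}\le\eps$, there is a trap of every width $n\ge k$. The trap of width $k$ is non-degenerate.
\item Distinct rows of $V_2$ have inner product at most $\tau$ in absolute value. For every target $V$ with $\|V-V_2\|_{\rm op}\le\eps$, there is a non-degenerate local minimum of width $k$, a local minimum at every width divisible by $k$, and a trap of every width $n\ge Ck$.
\end{enumerate}
All these minima are $\tau$-blind and have loss at least $(1-\tau)\cQ(V)$.
\end{mainthm}

Section~\ref{sec:two} shows that four bases cannot be replaced by two.

\begin{mainthm}\label{thm:C}
There is an absolute constant $\tau_0>0$ with the following property. If the rows of $V$ form one or two orthonormal bases of $\real^d$, then neither $\cF$ nor $\Flin$ has a $\tau_0$-blind trap of any width.
\end{mainthm}

Consequences and open problems are discussed in Section~\ref{sec:disc}.

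\section{Preliminaries}\label{sec:prelim}

\subsection{Notation \& conventions}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The vector of ones is $\one$. All rows are non-zero. We write
\[
w_i=a_iu_i,\qquad v_j=b_j\bar v_j,\qquad t_{il}=u_i\cdot u_l,
\]
with $a_i,b_j>0$ and $u_i,\bar v_j$ unit vectors. The matrices with rows $u_i$ and $\bar v_j$ are $U$ and $\bar V$. The objectives are $C^2$ where the rows are non-zero~\cite{AF,SYS}. For a function on the unit sphere, $\nabla$ and $\Hess$ denote the Riemannian gradient and Hessian.

\subsection{Explicit representation of $\cF$}
If $u,v$ are unit vectors and $t=u\cdot v$, the formula of Cho \& Saul~\cite{CS} may be written
\[
2\pi\,\EE\big[\sigma(u\cdot x)\sigma(v\cdot x)\big]=1+\tfrac\pi2t+\tfrac12t^2+\psi(t),
\]
where
\[
\psi(t)=\sqrt{1-t^2}+t\arcsin t-1-\tfrac12t^2=\tfrac1{24}t^4+\tfrac1{80}t^6+\cdots .
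\]
The function $\psi$ is even and has non-negative Taylor coefficients. We have $\psi'(t)=\arcsin t-t$, $\psi(t)\le t^4$ and $|\psi'(t)|\le|t|^3$. Set $\gamma=\psi'(1)=\frac\pi2-1$. Define
\begin{gather*}
\lambda=\sum_ia_i-\sum_jb_j,\qquad \delta=\sum_iw_i-\sum_jv_j,\qquad \Theta(u)=\sum_jb_j\psi(u\cdot\bar v_j),\\
B=\sum_ia_iu_iu_i^T,\qquad B_V=\sum_jb_j\bar v_j\bar v_j^T,\qquad M=B-B_V .
\end{gather*}
The term of degree $p$ in $t$ is the contribution of the Hermite polynomials of degree $p$ (see \cite{GLM}). Hence
\begin{gather}
2\pi\cQ(V)=\tfrac12\sum_{j,j'}b_jb_{j'}\psi(\bar v_j\cdot\bar v_{j'}),\label{eq:Q}\\
2\pi\cF(W)=\tfrac12\lambda^2+\tfrac\pi4\|\delta\|^2+\tfrac14\|M\|_F^2+\Psi(W),\label{eq:F}
\end{gather}
where
\[
\Psi(W)=\tfrac12\sum_{i,l}a_ia_l\psi(t_{il})-\sum_ia_i\Theta(u_i)+2\pi\cQ(V).
\]
The objective $\Flin$ is obtained by replacing $\sigma(t)$ by $|t|/2$, that is, by deleting the terms in $\delta$. Everything in this section applies to it with that change. If $W$ is $\tau$-blind then $\Theta(u_i)\le\tau^2\|B_V\|$, and so
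\begin{equation}\label{eq:blind}
2\pi\cF(W)\ge2\pi\Flin(W)\ge2\pi\cQ(V)-\tau^2\|B_V\|\sum_ia_i .
\end{equation}

\subsection{The potential}
The \emph{potential} of $W$ is the function on the unit sphere
\begin{equation}\label{eq:g}
\begin{split}
g(u)&=2\pi\,\EE\big[(f_W-f_V)(x)\,\sigma(u\cdot x)\big]\\
&=\lambda+\tfrac\pi2\delta\cdot u+\tfrac12u^TMu+\sum_la_l\psi(u\cdot u_l)-\Theta(u).
\end{split}
\end{equation}
It is $C^2$. For a unit vector $p$, the Hessian of $u\mapsto\psi(u\cdot p)$ in a direction $z\perp u$ is
\begin{equation}\label{eq:hesspsi}
\psi''(t)(z\cdot p)^2-t\psi'(t)\|z\|^2,\qquad t=u\cdot p,
\end{equation}
which is read as $-\gamma\|z\|^2$ if $p=\pm u$. The matrix $W$ is a critical point iff $g(u_i)=0$ and $\nabla g(u_i)=0$ for all $i$. In that case, expanding the square gives, for every $W'$ of any width,
\begin{equation}\label{eq:expand}
2\pi\big(\cF(W')-\cF(W)\big)=\sum_ia_i'\,g(u_i')+\pi\,\EE(f_{W'}-f_W)^2 .
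\end{equation}
In particular, at a critical point the second derivative of $2\pi\cF$ with respect to the single row $w_i$, in a direction $z\perp u_i$, is
\begin{equation}\label{eq:diagblock}
a_i^{-1}\Hess g(u_i)[z]+\pi\|z\|^2 .
\end{equation}
The form $\Hess g(u_i)$ is the splitting matrix of \cite{FA,LWW,SYS}. Identity \eqref{eq:expand} expresses the familiar convexity of the loss in the distribution of neurons~\cite{CB}.

\begin{lemma}\label{lem:trap}
$W$ is a trap iff every $u_i$ is a local minimum of $g$ with $g(u_i)=0$. In particular, a critical point is a trap if all the forms $\Hess g(u_i)$ are positive definite.
\end{lemma}
\begin{proof}
Sufficiency follows from \eqref{eq:expand}. Conversely, a trap is a critical point, so $g(u_i)=0$. Append a row $au$ with $u$ near $u_i$. Letting $a\to0$ in \eqref{eq:expand} gives $g(u)\ge0$.
\end{proof}

\begin{rem}\label{rem:flow}
If all the forms $\Hess g(u_i)$ are positive definite, then $W$ captures gradient flow uniformly in the width. Choose small disjoint caps about the distinct $u_i$ on which $g\ge0$, and on whose boundaries the outward derivative of $g$ is at least some $c>0$. Let $W'(t)$ be a gradient trajectory of any width, with non-zero rows. Suppose that its directions start inside the caps and that $\cF(W'(0))<\cF(W)+c^2/(8\pi^2)$. As long as the directions stay in the caps, \eqref{eq:expand} gives $2\pi\|f_{W'(t)}-f_W\|_{L^2}<c$. The gradients of the two potentials then differ by less than $c$, so no direction can cross a boundary. Thus the loss never falls below $\cF(W)$. All the traps we construct are of this kind.
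\end{rem}

\section{Four bases and their combs}\label{sec:bases}

The idea of the construction is as follows. Suppose that a unit vector $u$ has exactly $s$ non-zero coordinates, all of modulus $s^{-1/2}$, in each of $r$ orthonormal bases. By \eqref{eq:hesspsi}, each basis contributes about $-\frac1{6s}$ to $\Hess\Theta(u)$ in every direction. It also contributes about $\frac1{2s}$, but only along the span of the $s$ basis vectors concerned. If these spans are orthogonal modulo $u$, the negative terms add up and the positive terms do not. So $u$ is a local maximum of $\Theta$ once $r>3$. We need enough such vectors to match the low moments of the target, and they must interact weakly.

Let $\KK$ be the field with $s$ elements, where $s\ge16$ is a power of $4$. Let $\mathbb F_4$ be its subfield of order $4$, let $\Tr:\KK\to\mathbb F_2$ be the trace, and set $\chi(x)=(-1)^{\Tr x}$. Let $\mathcal A$ be the additive group of the maps
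\[
A(x)=c_0x+c_1x^4+(c_1x)^{1/4},\qquad c_0,c_1\in\KK .
\]
Each $A$ is additive. If $(c_0,c_1)\ne0$, then $A(x)^4$ is a non-zero polynomial of degree at most $16$, so $|\ker A|\le16$. In particular $|\mathcal A|=s^2$ if $s>16$. Since $\Tr(y^4)=\Tr y$, and $b^4=b$ for $b\in\mathbb F_4$, the two terms in $c_1$ cancel in $\Tr(b\,xA(x))$. This leaves
\begin{equation}\label{eq:additive}
\Tr\big(b\,xA(x)\big)=\Tr(b\,c_0x^2),\qquad b\in\mathbb F_4,
\end{equation}
which is additive in $x$.

Identify $\real^{s^2}$ with the real functions on $\KK\times\KK$. For $b\in\mathbb F_4$ and $A\in\mathcal A$, define
\begin{align*}
\mathcal V_b&=\big\{\,s^{-1}\chi(bxy+\xi x+\eta y)\;:\;\xi,\eta\in\KK\,\big\},\\
\mathcal U_A&=\big\{\,s^{-1/2}\chi(\zeta x)\,1_{\{y=A(x)+z\}}\;:\;z,\zeta\in\KK\,\big\}.
\end{align*}
By orthogonality of characters, each of these sets is an orthonormal basis. Bases and maps of this kind come from the theory of Kerdock and Delsarte--Goethals codes~\cite{CCKS,DG}. The vectors of $\mathcal U_A$ are analogues of the Dirac comb, which is sparse in two unbiased bases at once~\cite{DS}. We call them \emph{combs}.

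\begin{lemma}\label{lem:comb}
Let $u\in\mathcal U_A$.
\begin{enumerate}
\item If $v\in\mathcal V_b$, $v'\in\mathcal V_{b'}$ and $b\ne b'$, then $|v\cdot v'|=1/s$.
\item For each $b$, exactly $s$ vectors $v\in\mathcal V_b$ have $u\cdot v\neq0$, and for these $|u\cdot v|=s^{-1/2}$.
\item Let $\Pi_b$ be the orthogonal projection onto the span of these $s$ vectors. Then $\sum_b\|\Pi_bz\|^2\le\|z\|^2$ for all $z\perp u$.
\item If $u'\in\mathcal U_{A'}$ and $A'\ne A$, then $|u\cdot u'|\in\{0,t_{AA'}\}$, where $t_{AA'}=|\ker(A+A')|/s\le16/s$.
\item The sum of the vectors of $\mathcal V_b$ does not depend on $b$. The sum of the vectors of $\mathcal U_A$ does not depend on $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The inner product has the form $s^{-2}\sum_{x,y}\chi(cxy+\xi x+\eta y)$ with $c\ne0$. The sum over $y$ vanishes except at one value of $x$, where it is $\pm s$.

(2) We have
\[
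u\cdot v=s^{-3/2}\chi(\eta z)\sum_x\chi\big(b\,xA(x)+bzx+\eta A(x)+\zeta x\big)\,\chi(\xi x).
\]
By \eqref{eq:additive}, the first factor in the sum is an additive character of $\KK$. So for each $\eta$ the sum equals $s$ for one value of $\xi$ and vanishes for all others.

(3) Since $u$ lies in the range of $\Pi_b$, the matrix $\Pi_b-uu^T$ is an orthogonal projection. For $b\ne b'$, (1) gives $\tr(\Pi_b\Pi_{b'})=s^2\cdot s^{-2}=1$. Hence $\tr\big((\Pi_b-uu^T)(\Pi_{b'}-uu^T)\big)=0$, and the four projections $\Pi_b-uu^T$ have mutually orthogonal ranges.

(4) The inner product is $s^{-1}$ times the sum of a character over the set $\{x:(A+A')(x)=z+z'\}$. This set is empty or a coset of $\ker(A+A')$.

(5) The sums are $s\,1_{\{x=y=0\}}$ and $s^{1/2}\,1_{\{x=0\}}$.
\end{proof}

The \emph{basic target} is the $4s^2\times s^2$ matrix whose rows are the vectors of the four bases $\mathcal V_b$, with the signs of two of the bases reversed. Its rows sum to zero by (5), and $B_V=4I$. The Hermite projection of $f_V$ onto the quadratic polynomials is therefore a function of $\|x\|$.

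\section{Critical points and their Hessians}\label{sec:crit}

With Section~\ref{sec:pert} in view, we allow direct sums. In this section the target is block diagonal with $L\ge1$ equal blocks. Each block is the basic target, with any fixed number of zero columns appended. Let $\Pi$ be the projection onto the span of the rows, which has dimension $D=Ls^2$. Then $k=4D$ and $B_V=4\Pi$. We assume that $s$ is large. All constants in this section are absolute.

\subsection{Construction of the critical points}
Fix an even $N$ with $2\le N\le16s$. Choose $N/2$ distinct pairs $\{A,A+\mathrm{id}\}$ in $\mathcal A$. In each pair, reverse the signs of the vectors of one of the two bases $\mathcal U_A$, $\mathcal U_{A+\mathrm{id}}$. Let $W_0$ be block diagonal with $L$ equal blocks, where the rows of a block are $a_Au$, for the $N$ chosen maps $A$ and $u\in\mathcal U_A$. The width of $W_0$ is $n=ND$.

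\begin{prop}\label{prop:crit}
The numbers $a_A$ can be chosen so that $a_A=\frac4N(1+O(s^{-1}))$ and $W_0$ is a critical point of both $\cF$ and $\Flin$. At $W_0$ we have $\delta=0$, $\lambda=\lambda_0=O(1)$ and $M=M_0=(\lambda_0/D)\Pi$.
\end{prop}
\begin{proof}
Put $\bar a=\sum_Aa_A$. Then $B=\bar a\Pi$ and $\lambda=D(\bar a-4)$, so $M=(\lambda/D)\Pi$.

Suppose that the coordinates of a unit vector $u$ in an orthonormal basis $\{p\}$ of its block all have modulus $0$ or $t$. Then
\begin{equation}\label{eq:flat}
\sum_p\psi(u\cdot p)=\frac{\psi(t)}{t^2},\qquad \sum_p\psi'(u\cdot p)\,p=\frac{\psi'(t)}{t}\,u .
\end{equation}
By Lemma~\ref{lem:comb}(2,4), this applies to every comb and every basis involved. Vectors in other blocks contribute nothing, since $\psi(0)=\psi'(0)=0$. So if $\delta=0$, each term of \eqref{eq:g} has zero gradient at each $u_i$. Moreover $\Theta(u_i)=\Theta_0:=4s\,\psi(s^{-1/2})$.

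The remaining equations $g(u_i)=0$ read
\[
\psi(1)a_A+\sum_{A'\ne A}c_{AA'}a_{A'}=\Theta_0-(D+\tfrac12)(\bar a-4),
\]
where $c_{AA'}=\psi(t_{AA'})/t_{AA'}^2=O(s^{-2})$. The matrix on the left is $\psi(1)I$ plus a non-negative matrix with row sums $O(s^{-1})$. Hence there is a unique vector $\hat a$ with sum $1$ that it maps to a constant vector $\kappa\one$. It satisfies $\hat a_A=N^{-1}(1+O(s^{-1}))$, and $0<\kappa=O(1)$. The equations are solved by $a=\bar a\hat a$, where
\[
\bar a-4=\frac{\Theta_0-4\kappa}{D+\frac12+\kappa}=O(D^{-1}).
\]
Finally, $c_{AA'}$ depends only on $A+A'$, so uniqueness gives $a_A=a_{A+\mathrm{id}}$. By Lemma~\ref{lem:comb}(5) and our choice of signs, the rows of $W_0$ sum to zero. Hence $\delta=0$.
\end{proof}

\subsection{The Hessians}
By \eqref{eq:hesspsi}, Lemma~\ref{lem:comb}(2,3) and $\psi''(0)=0$, for every $z\perp u_i$ we have
\begin{equation}\label{eq:pin}
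\begin{split}
-\Hess\Theta(u_i)[z]&\ge\big(4s^{1/2}\psi'(s^{-1/2})-\psi''(s^{-1/2})\big)\|z\|^2\\
&=\Big(\frac1{6s}+O(s^{-2})\Big)\|z\|^2 .
\end{split}
\end{equation}
Define
\[
\mathcal G(W)=\lambda_0\lambda+\tfrac14\|M\|_F^2+\Psi(W).
\]
Up to a constant, $2\pi\cF=\mathcal G+\frac12(\lambda-\lambda_0)^2+\frac\pi4\|\delta\|^2$. The last two terms are non-negative and vanish at $W_0$. So $W_0$ is a critical point of $\mathcal G$, and the Hessians of $2\pi\cF$ and $2\pi\Flin$ at $W_0$ dominate that of $\mathcal G$.

\begin{prop}\label{prop:hess}
Let $X$ have rows $\dot a_iu_i+a_iz_i$, where $z_i\perp u_i$. Put $Z^2=\sum_ia_i\|z_i\|^2$. The Hessian $\cH$ of $\mathcal G$ at $W_0$ satisfies
\[
\langle X,\cH X\rangle\ge\big(\psi(1)-O(s^{-1})\big)\|\dot a\|^2+\Big(\frac1{6s}-O(s^{-2})\Big)Z^2 .
\]
\end{prop}
\begin{proof}
Up to a constant,
\[
\mathcal G=\tfrac14\|M-M_0\|_F^2+\sum_i\Big[\tfrac12\psi(1)a_i^2+a_i\big(\lambda_0+\tfrac12u_i^TM_0u_i-\Theta(u_i)\big)\Big]+\mathcal I,
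\]
where $\mathcal I=\frac12\sum_{i\ne l}a_ia_l\psi(t_{il})$. Since $W_0$ is critical, we may differentiate along any path with velocity $X$. Let each $a_i$ vary linearly and each $u_i$ move along a great circle.

The first term has non-negative second derivative. In the second, $u_i$ is a critical point of both $u^TM_0u$ and $\Theta$, and $\|M_0\|=O(s^{-2})$. By \eqref{eq:pin}, its second derivative is at least $\psi(1)\|\dot a\|^2+(\frac1{6s}-O(s^{-2}))Z^2$.

For the third term we have
\[
\dot t_{il}=z_i\cdot u_l+u_i\cdot z_l,\qquad \ddot t_{il}=2z_i\cdot z_l-t_{il}(\|z_i\|^2+\|z_l\|^2).
\]
We discard the non-negative terms in $\psi''$, and note that $\sum_{l\ne i}a_l\psi'(t_{il})\,z_i\cdot u_l=0$ by \eqref{eq:flat}. This gives
\begin{align*}
\ddot{\mathcal I}\ge\sum_{i\ne l}\Big[&\dot a_i\dot a_l\psi(t_{il})+2\dot a_ia_l\psi'(t_{il})\,u_i\cdot z_l\\
&+a_ia_l\psi'(t_{il})\,z_i\cdot z_l-a_ia_lt_{il}\psi'(t_{il})\|z_i\|^2\Big].
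\end{align*}
We bound the four sums using $|t_{il}|\le16/s$ for $i\neq l$, $U^TU=N\Pi$, $a_i\asymp1/N$ and $N\le16s$.
\begin{enumerate}
\item We have $\sum_{l\ne i}\psi(t_{il})=O(Ns^{-2})$, so the first sum is $O(s^{-1})\|\dot a\|^2$.
\item By the Cauchy--Schwarz inequality, the second has modulus at most
\[
O(N^{-1}s^{-2})\Big(\sum_{i,l}\dot a_i^2t_{il}^2\Big)^{1/2}\Big(\sum_{i,l}(u_i\cdot z_l)^2\Big)^{1/2}=O(s^{-3/2})\,\|\dot a\|\,Z .
\]
This is $O(s^{-1})\|\dot a\|^2+O(s^{-2})Z^2$.
\item Group the rows and columns of the matrix $[\psi'(t_{il})]_{i\ne l}$ according to the maps $A$. Its $(A,A)$ block is zero. Its $(A,A')$ block is $\psi'(t_{AA'})/t_{AA'}=O(s^{-2})$ times an orthogonal matrix. So its norm is $O(Ns^{-2})$, and the third sum is $O(s^{-2})Z^2$.
\item The fourth sum is $O(s^{-2})Z^2$, because
\begin{equation}\label{eq:weak}
\sum_{l\ne i}a_lt_{il}\psi'(t_{il})=O(s^{-2}).
\end{equation}
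\end{enumerate}
Adding these estimates proves the proposition.
\end{proof}

\begin{prop}\label{prop:trap}
If $N=16s$, then $\Hess g(u_i)[z]\ge\|z\|^2/(50s)$ for all $i$ and all $z\perp u_i$.
\end{prop}
\begin{proof}
Apply \eqref{eq:hesspsi} to \eqref{eq:g}. The term $l=i$ contributes $-\gamma a_i\|z\|^2$, and $a_i=\frac1{4s}+O(s^{-2})$. By \eqref{eq:pin}, \eqref{eq:weak} and $\|M_0\|=O(s^{-2})$,
\[
\Hess g(u_i)[z]\ge\Big(\frac1{6s}-\frac{\gamma}{4s}-O(s^{-2})\Big)\|z\|^2 .
\]
The result follows since $\frac16-\frac\gamma4>0.023$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Take the basic target. Statement (1) follows from Propositions~\ref{prop:crit} and~\ref{prop:hess}, and (2) from Proposition~\ref{prop:trap} and Lemma~\ref{lem:trap}. The minima are $s^{-1/2}$-blind by Lemma~\ref{lem:comb}(2). We have $\|B_V\|=4$ and $\sum_ia_i=k+O(1)$, while $2\pi\cQ(V)\ge\frac12\psi(1)k$ by \eqref{eq:Q}. So \eqref{eq:blind} gives (3).
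\end{proof}

\section{Symmetry and perturbation of the target}\label{sec:pert}

A non-degenerate minimum persists under small changes of the target, but the permitted change may shrink with the dimension. To reach square targets of bounded condition number we must change a fixed proportion of the singular values by a fixed amount. This is a perturbation of Frobenius norm of order $\sqrt k$. We therefore work in the operator norm, and use symmetry to invert the Hessian in that norm.

Fix $s$, $N$ and an integer $R\ge1$. Repeat each row of the basic target $R$ times and append zero columns to obtain a square block of size $4Rs^2$. Let $V_0\in M(k,k)$ be the direct sum of $L$ such blocks. Repetition multiplies $f_V$ by $R$. So, after multiplying $W_0$ and $\lambda_0$ by $R$, Section~\ref{sec:crit} provides a critical point $W_0\in M(n,k)$ for $V_0$, with $n=NLs^2$. In this section $c,C$ and implied constants may depend on $s,N,R$, but not on $L$. By Proposition~\ref{prop:hess},
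\begin{equation}\label{eq:gap}
\langle X,\cH X\rangle\ge c\|X\|_F^2 .
\end{equation}

\subsection{The inverse of the Hessian}

\begin{lemma}\label{lem:inv}
$\|\cH^{-1}X\|\le C\|X\|$ for all $X\in M(n,k)$.
\end{lemma}
\begin{proof}
Write $X$ as an $L\times L$ array of blocks $X_{pq}$. The group $\{\pm1\}^L\rtimes S_L$ acts orthogonally on $M(n,k)$: signs act by $X_{pq}\mapsto\epsilon_p\epsilon_qX_{pq}$, and permutations act simultaneously on $p$ and $q$. This action fixes $W_0$. It also preserves $\mathcal G$, because $\mathcal G$ is unchanged when a student row or a target row changes sign. Hence $\cH^{-1}$ is equivariant.

For $p\ne q$, the matrices supported on the blocks $(p,q)$ and $(q,p)$ form an isotypic component for $\{\pm1\}^L$. So do the block diagonal matrices. Equivariance under $S_L$ now gives linear maps $T_1,\dots,T_4$ of the space of blocks such that
\begin{align*}
(\cH^{-1}X)_{pq}&=T_1X_{pq}+T_2X_{qp}\qquad(p\ne q),\\
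(\cH^{-1}X)_{pp}&=T_3X_{pp}+T_4\Big(L^{-1}\sum_qX_{qq}\Big).
\end{align*}
By \eqref{eq:gap}, each $T_i$ has norm at most $2/c$.

Fix a position inside a block, and collect the entries of $X$ in that position into an $L\times L$ matrix $Y$. It is a submatrix of $X$, so $\|Y\|\le\|X\|$. Each such submatrix of $\cH^{-1}X$ is a linear combination, with bounded coefficients, of matrices $Y$, $Y^T$, $\diag(Y)$ and $L^{-1}(\tr Y)I_L$. Each of these has norm at most $\|X\|$. The number of positions does not depend on $L$, and the lemma follows.
\end{proof}

\subsection{Application of the implicit function theorem}

\begin{prop}\label{prop:pert}
There are $\eps_0>0$ and $L_0$ such that the following holds for $L\ge L_0$ and every target $V$ with $\|V-V_0\|\le\eps_0$. Each of $\cF$ and $\Flin$ has a non-degenerate local minimum $W$ with $\|W-W_0\|\le C\|V-V_0\|$. If $N=16s$, then $W$ is a trap.
\end{prop}
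\begin{proof}
We treat $\cF$. For $\Flin$, omit $\zeta$ and the last equation in \eqref{eq:system}.

\emph{Step 1: the equations.} Put $\omega(t)=\sqrt{1-t^2}-1$. The gradient of $\frac14\|M\|_F^2+\Psi$ with respect to $W$ is
\[
\mathcal N(W,V)=\arcsin(UU^T)\,W-\arcsin(U\bar V^T)\,V+\diag(\omega_i)\,U,
\]
where $\arcsin$ acts entrywise and $\omega_i=\sum_la_l\omega(t_{il})-\sum_jb_j\omega(u_i\cdot\bar v_j)$. Let $\mathbf e=n^{-1/2}\one\in\real^n$. Regard $\lambda\in\real$ and $\zeta=\frac\pi2\sqrt n\,\delta\in\real^k$ as extra unknowns. By \eqref{eq:F}, critical points correspond to solutions of
\begin{equation}\label{eq:system}
\begin{split}
\mathcal N(W,V)+\lambda U+\mathbf e\zeta^T&=0,\\
n^{-1}\Big(\sum_ia_i-\sum_jb_j-\lambda\Big)&=0,\\
W^T\mathbf e-n^{-1/2}V^T\one-\tfrac2{\pi n}\zeta&=0 .
\end{split}
\end{equation}
For $V=V_0$, one solution is $(W_0,\lambda_0,0)$. We use the operator norm for all matrices.

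\emph{Step 2: uniform smoothness.} We claim that the left side of \eqref{eq:system} extends to a holomorphic map, bounded by $C$, on a complex ball of radius $c$ about $(W_0,\lambda_0,0,V_0)$.

The operator norm dominates the norm of each row. So on a small such ball, $a_i=(w_i\cdot w_i)^{1/2}$ and $b_j=(v_j\cdot v_j)^{1/2}$ are holomorphic, bounded, and bounded away from zero. Hence $U$ and $\bar V$ are bounded. Let $T$ be either $UU^T-I$, which has zero diagonal, or $U\bar V^T$. If the ball is small enough, all entries of $T$ have modulus at most $\frac12$. For complex $|t|\le\frac12$ we have $|\arcsin t-t|\le|t|^2$ and $|\omega(t)|\le|t|^2$. The row and column sums of the matrix $[\,|T_{il}|^2]$ are at most $\|T\|^2$. So the Schur test gives $\|\arcsin T\|\le\|T\|+\|T\|^2$, and we also get $|\omega_i|\le C$. This proves the claim. By the Cauchy estimates, the first and second derivatives are bounded by $C$ on a smaller ball.

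In particular $\|\cH X\|\le C\|X\|$, since $\cH$ is the derivative in $W$ of the first equation. So the eigenvalues of $\cH$ are at most $C$. Since $\cH$ is self-adjoint and positive,
\begin{equation}\label{eq:upper}
\langle X,\cH^{-1}X\rangle\ge c\|X\|_F^2 .
\end{equation}

\emph{Step 3: the linearization.} The linearized system is
\begin{gather*}
\cH X+\dot\lambda U+\mathbf e\dot\zeta^T=Y,\\
n^{-1}(\langle U,X\rangle-\dot\lambda)=\alpha,\qquad X^T\mathbf e-\tfrac2{\pi n}\dot\zeta=\beta .
\end{gather*}
Suppose that $\|Y\|,|\alpha|,\|\beta\|\le1$. Substitute $X=\cH^{-1}(Y-\dot\lambda U-\mathbf e\dot\zeta^T)$ in the last two equations. By Lemma~\ref{lem:inv}, the matrices $\cH^{-1}Y$ and $\cH^{-1}U$ are bounded. Hence $\langle U,\cH^{-1}Y\rangle=O(n)$ and
\[
\langle U,\cH^{-1}(\mathbf e\dot\zeta^T)\rangle=\mathbf e^T(\cH^{-1}U)\dot\zeta=O(\|\dot\zeta\|).
\]
By \eqref{eq:upper}, $\langle U,\cH^{-1}U\rangle\ge cn$. The second equation therefore gives $|\dot\lambda|\le C(1+\|\dot\zeta\|/n)$. Taking the inner product of the third equation with $\dot\zeta$ and using \eqref{eq:upper} again gives $\|\dot\zeta\|\le C(1+|\dot\lambda|)$. For large $L$, it follows that $\dot\lambda$ and $\dot\zeta$ are bounded, and so is $\|X\|$.

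Thus the linearization has a uniformly bounded inverse. By Step 2 and the contraction mapping theorem, \eqref{eq:system} has a real solution within $C\|V-V_0\|$ of $(W_0,\lambda_0,0)$ whenever $\|V-V_0\|\le\eps_0$.

\emph{Step 4: stability.} Let $\cH'$ be the derivative in $W$ of the first equation at this solution. The Hessian of $2\pi\cF$ at $W$ is
\begin{equation}\label{eq:fullhess}
\langle X,\cH'X\rangle+\langle U,X\rangle^2+\tfrac\pi2\|X^T\one\|^2 .
\end{equation}
By Step 2, $\|(\cH'-\cH)X\|\le C\eps_0\|X\|$. So the eigenvalues of the self-adjoint map $\cH'-\cH$ are $O(\eps_0)$. By \eqref{eq:gap}, the form \eqref{eq:fullhess} is positive definite if $\eps_0$ is small. Moreover, its restriction to any single row changes by $O(\eps_0)$. By \eqref{eq:diagblock}, the same is true of the least eigenvalue of $\Hess g(u_i)$. If $N=16s$, Proposition~\ref{prop:trap} and Lemma~\ref{lem:trap} show that $W$ is a trap.
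\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Fix $s$ large in terms of $\tau$. For (1), take $R=4s$ and $N=16s$, so that $n=k$. For (2), take $R=1$ and $N=4,8,\dots,16s$, so that $n=k,2k,\dots,4sk$. Every large multiple of $16s^3$ occurs as $k$ in both cases. Choose $\eps_0$ so that Proposition~\ref{prop:pert} holds in all these cases. Traps of larger width are obtained by splitting.

After decreasing $\eps_0$, the minima are $2s^{-1/2}$-blind, $\|B_V\|\le5R$ and $\sum_ia_i\le2k$. Keeping in \eqref{eq:Q} only the pairs of rows that come from copies of the same vector, we also have $2\pi\cQ(V)\ge\frac14\psi(1)Rk$. By \eqref{eq:blind}, the loss is at least $(1-C_0/s)\cQ(V)$ for an absolute constant $C_0$.

It remains to find well-conditioned matrices near $V_0$. After reordering columns, $V_0=[\,V'\,|\,0\,]$ with $V'^TV'=4R\,I$. Complete $V'/\sqrt{4R}$ to an orthogonal matrix by adjoining columns $V''$. For $0<\vartheta<1$, set
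\[
V_\vartheta=\Big[\,\sqrt{1-\vartheta^2+\vartheta^2/(4R)}\;V'\;\Big|\;\vartheta V''\,\Big].
\]
Then $V_\vartheta V_\vartheta^T=(1-\vartheta^2)V_0V_0^T+\vartheta^2I$. So $V_\vartheta$ has unit rows and condition number at most $2\sqrt R/\vartheta$. If $R=1$, distinct rows have inner product of modulus at most $1/s$. Choose $\vartheta$, independently of $L$, so that $\|V_\vartheta-V_0\|\le\eps_0/2$. Take $V_1$ and $V_2$ to be the resulting matrices, and $\eps=\eps_0/2$.
\end{proof}

\section{One or two orthonormal bases}\label{sec:two}

We prove Theorem~\ref{thm:C}. Suppose it is false. Then there is a sequence of $\tau$-blind traps with $\tau\to0$, for targets made of $r$ orthonormal bases of $\real^d$, where $r\in\{1,2\}$. Necessarily $d\ge\tau^{-2}\to\infty$. All asymptotic notation refers to this sequence and is uniform in the row index.

\subsection{First and second order conditions}
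Put
\[
\eta(t)=\psi'(t)/t,\qquad \varrho(t)=\psi''(t)-\eta(t),\qquad \varsigma(t)=t\psi'(t)-2\psi(t).
\]
These are even power series with non-negative coefficients and leading terms $t^2/6$, $t^2/3$ and $t^4/12$. They satisfy $\eta(t)\le t^2$, $(1-t^2)\varrho(t)\le t^2$ and $\varsigma(t)\le t^4$.

Let $\mu$ be the measure with mass $a_i$ at $u_i$, let $\nu$ have unit mass at each $v_j$, and put $\rho=\mu-\nu$. Write
\[
m=\sum_ia_i=rd+\lambda,\quad \beta=\|B\|,\quad \bar w=\sum_iw_i,\quad \bar v=\sum_jv_j .
\]
Then $M=B-rI$ and $\|\bar v\|^2\le r^2d$. Put $\Delta=\frac\pi2(\bar w-\bar v)$ for $\cF$, and $\Delta=0$ for $\Flin$.

By Lemma~\ref{lem:trap}, the function $p\mapsto\|p\|^2g(p/\|p\|)$ on $\real^d$ has a local minimum at each $u=u_i$. Write $t=u\cdot z$ and $h_i=2\lambda+\Delta\cdot u-\int\varsigma(t)\,d\rho(z)$. Differentiating once and twice gives
\begin{equation}\label{eq:first}
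h_iu+Mu+\Delta+\int\psi'(t)\,z\,d\rho(z)=0,
\end{equation}
and, for all $y\in\real^d$,
\begin{equation}\label{eq:second}
\begin{split}
&h_i\|y\|^2+y^TMy+2(u\cdot y)(\Delta\cdot y)-(\Delta\cdot u)(u\cdot y)^2\\
&\qquad+\int\Big[\eta(t)(y\cdot z)^2+\varrho(t)\big(y\cdot(z-tu)\big)^2\Big]d\rho(z)\ \ge\ 0 .
\end{split}
\end{equation}
The term in $\varrho$ is zero if $z=\pm u$. Let $P$ have rows $\sqrt{a_i}\,u_i$ and let $\mathbf a=(\sqrt{a_i})_i$. Then \eqref{eq:first} reads
\begin{equation}\label{eq:matrix}
(\diag(h_i)+S)P+PM+\mathbf a\Delta^T=T,
\end{equation}
where $S=[\sqrt{a_ia_l}\,\psi'(t_{il})]$ and $T=[\sqrt{a_i}\,\psi'(u_i\cdot v_j)]\,V$. The matrix $S$ is positive semidefinite by the Schur product theorem. By the Schur test,
\[
\|S\|\le\max_i\sum_la_l|t_{il}|^3\le\beta,\qquad \|T\|\le r\tau\sqrt\beta .
\]

\begin{lemma}\label{lem:apriori}
We have $\beta=O(1)$, $m=rd+O(1)$ and $\|\Delta\|=o(d^{-1/2})$.
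\end{lemma}
\begin{proof}
Since $g(u_i)=0$ and $\Theta(u_i)\le r\tau^2$,
\[
\lambda+\Delta\cdot u_i+\tfrac12u_i^TMu_i\le r\tau^2 .
\]
In particular $\lambda+\Delta\cdot u_i\le r$, and so $h_i\le\lambda+2r$. Summing with weights $a_i$, and using $\tr(BM)\ge m^2/d-rm=m\lambda/d$, gives
\begin{equation}\label{eq:lam}
\big(1+\tfrac1{2d}\big)\lambda m\le r\tau^2m-\Delta\cdot\bar w .
\end{equation}
As $-\Delta\cdot\bar w\le\frac\pi8\|\bar v\|^2=O(d)$, the number $\lambda$ is bounded above. Hence $\beta\le m=O(d)$. Taking the trace of \eqref{eq:second}, and using $\tr M=\lambda$, gives
\begin{equation}\label{eq:hlow}
h_i\ge-(r+2\beta)/d .
\end{equation}
It follows that $h_i$ and $\lambda$ are bounded. So $m=rd+O(1)$ and $\beta\ge m/d\ge\frac12$.

Taking norms in \eqref{eq:matrix} gives $\sqrt m\,\|\Delta\|=O(\beta^{3/2})$. Let $\xi$ be a unit vector with $B\xi=\beta\xi$. Multiply \eqref{eq:matrix} by $(P\xi)^T$ on the left and by $\xi$ on the right. Since $(\bar w\cdot\xi)(\Delta\cdot\xi)\ge-\|\bar v\|\|\Delta\|$, we obtain $\beta^2\le O(\beta^{3/2})$. Hence $\beta=O(1)$ and $\|\Delta\|=O(d^{-1/2})$.

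Now \eqref{eq:lam} gives $\lambda\le o(1)$, and \eqref{eq:hlow} gives $h_i\ge-o(1)$. But $h_i=2\lambda-\sum_la_l\varsigma(t_{il})+o(1)$. Therefore $h_i=o(1)$ and $\sum_la_lt_{il}^4=o(1)$, and so $\|S\|=o(1)$. For unit $y$, the integral against $\mu$ in \eqref{eq:second} is also $o(1)$. Indeed, for any small fixed $\epsilon>0$ the region $|t|\le\epsilon$ contributes $O(\epsilon^2)$, while the rest has mass $o(1)$ and the integrand is bounded. So all eigenvalues of $M$ are at least $-o(1)$, and \eqref{eq:matrix} becomes
\begin{equation}\label{eq:rankone}
\|PM+\mathbf a\Delta^T\|=o(1).
\end{equation}
Suppose that $\beta-r$ is bounded below by a positive constant along a subsequence. Applying \eqref{eq:rankone} to $\xi$ shows that $P\xi$ is within $o(1)$ of a multiple of $\mathbf a$. If $\Delta=0$, this multiple is zero, which is absurd. Otherwise $\bar w=\bar v+o(1)$, and
\[
\beta=\|P\xi\|^2=(\bar w\cdot\xi)^2/m+o(1)\le r+o(1),
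\]
which is again a contradiction. Hence $\|M\|=o(1)$, and \eqref{eq:rankone} gives $\sqrt m\,\|\Delta\|=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:C}}
Use as coordinates a target basis $\{e_j\}$ for which
\[
\Lambda=\int\sum_ju_j^4\,d\mu(u)
\]
is largest. In this subsection, $u_j$ and $z_j$ denote coordinates. Note that $\Lambda\ge m/d\ge\frac12$. Apply \eqref{eq:second} with $y=u_je_j$, sum over $j$, and subtract the inner product of \eqref{eq:first} with $u$. This gives
\begin{equation}\label{eq:test}
\begin{split}
\Big[\sum_ju_j^2M_{jj}-u^TMu\Big]&+\Big[2\sum_j\Delta_ju_j^3-\Big(1+\sum_ju_j^4\Big)\Delta\cdot u\Big]\\
&+\int J(u,z)\,d\rho(z)\ \ge\ 0,
\end{split}
\end{equation}
where
\begin{gather*}
J(u,z)=\eta(t)\,p+\varrho(t)\,\tilde p-t\psi'(t),\\
p=\sum_ju_j^2z_j^2,\qquad \tilde p=\sum_ju_j^2(z_j-tu_j)^2 .
\end{gather*}
Integrate \eqref{eq:test} against $\mu$. The first bracket gives $-\sum_{j\ne j'}B_{jj'}^2\le0$. By the Cauchy--Schwarz inequality, the second gives at most $\|\Delta\|(2\sqrt{m\Lambda}+\sqrt{m\beta}+\Lambda)$. This is $o(\Lambda)$ by Lemma~\ref{lem:apriori}. Thus
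\begin{equation}\label{eq:JJ}
\iint J\,d\mu\,d\mu\ \ge\ \iint J\,d\mu\,d\nu-o(\Lambda).
\end{equation}

\emph{The right side.} If $z=e_j$, then $t=u_j$ and $\eta(t)p=t\psi'(t)$. So $J\ge\frac13u_j^4(1-\tau^2)^2$. If $z$ belongs to a second basis, then $J\ge-t\psi'(t)\ge-(\frac16+o(1))t^4$. By our choice of coordinates,
\[
\iint J\,d\mu\,d\nu\ge\big(\tfrac13-\tfrac16-o(1)\big)\Lambda .
\]

\emph{The left side.} If $t^2\ge\tau$, use $p\le\tau^2$ and $\tilde p\le\tau^2(1-t^2)$ to get $\eta p+\varrho\tilde p\le2\tau t^4$. If $t^2<\tau$, use $\tilde p\le(1+\tau)p+2\tau t^2$ and the leading terms of $\eta$ and $\varrho$. In both cases
\[
J\le\big(\tfrac12+o(1)\big)t^2p-\big(\tfrac16-o(1)\big)t^4 .
\]
Let $\mathsf T=\int u^{\otimes4}d\mu$, and put
\[
I_1=\iint t^2p\,d\mu\,d\mu=\sum_{j,b,c}\mathsf T_{jjbc}^2,\qquad I_2=\iint t^4\,d\mu\,d\mu=\sum_{j,a,b,c}\mathsf T_{jabc}^2 .
\]
In $I_2$, keep only the terms in which exactly one of $a,b,c$ equals $j$. This gives $I_2\ge3I_1-6\sum_{j,b}\mathsf T_{jjjb}^2$. Also
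\[
\sum_{j,b}\mathsf T_{jjjb}^2=\sum_j\Big\|\int u_j^3\,u\,d\mu\Big\|^2\le\beta\int\sum_ju_j^6\,d\mu\le\beta\tau^2\Lambda .
\]
Finally, $p\le\frac12\sum_j(u_j^4+z_j^4)$ gives $I_1\le\beta\Lambda$. Together these show that $\iint J\,d\mu\,d\mu\le o(\Lambda)$, which contradicts \eqref{eq:JJ}. \qed

\section{Discussion}\label{sec:disc}

\subsection{Contributions to machine learning}
By Theorem~\ref{thm:B}, no amount of over-parameterization guarantees that all local minima are good, even if the target is square, incoherent and well conditioned, all output weights are positive, the data are unlimited, and a skip connection is present. A convergence proof covering such targets must therefore use the initialization, or moves that are not local. In particular, the hypothesis on the support of the initial distribution in the mean-field theory of Chizat \& Bach~\cite{CB} cannot simply be dropped for these targets (Remark~\ref{rem:flow}).

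Random perturbation of the target does not help. A matrix with independent $\mathcal N(0,\eps^2/(9k))$ entries has norm at most $\eps$ with high probability, so Theorem~\ref{thm:B} applies after every target neuron has been moved a fixed distance in a random direction.

The change of variables $x\mapsto Vx$ turns an invertible target $V$ into the identity target with inputs $\mathcal N(0,VV^T)$, and it preserves local minima. So the target of \cite{SS,AF} itself has local minima of every width $n\ge k$ with loss at least $1-\tau$ times the quadratic baseline, for an input covariance of bounded condition number.

As in \cite{AF}, symmetry is what makes the critical points computable. Here it also provides the uniform estimate (Lemma~\ref{lem:inv}) that carries them to targets with no symmetry.

\subsection{Open problems}
We have not shown that gradient descent reaches these minima from a standard random initialization. Our targets fill balls around constructed matrices, and we do not know whether blind traps exist for a target with independent Gaussian rows when $k/d$ is large. The definition of a trap allows only positive output weights, as in \cite{SS,AF}, and the networks have no biases.

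Theorem~\ref{thm:C} leaves open the case of three bases, where the leading term in \eqref{eq:pin} vanishes. It also says only that some neuron of a trap correlates with the target. Whether every trap for the identity target is a global minimum remains to be decided.

\end{document}
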